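\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\renewcommand{\vec}[1]{\ensuremath{\mathbf{#1}}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\from}{\leftarrow}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Every Round of Interaction Enlarges the Capacity Region of a 16-User Linear Shift Deterministic Y-Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The binary linear shift deterministic Y-channel with many users is considered. With three users, every integer point of the capacity region is known to be achievable in one time slot, by users who ignore what they receive when encoding. We construct a reciprocal channel with 16 users and two gain values on which neither symbol extension nor any bounded number of rounds of interaction suffices. Its capacity region contains a segment $\vec{R}(\epsilon)$, $0\le\epsilon\le1$, with integer end points, and $\vec{R}(\epsilon)$ is achievable in $r$ rounds if and only if $\epsilon\ge1/r$. The converse covers nonlinear codes with vanishing error probability and rounds of arbitrary predetermined lengths. Hence each additional round strictly enlarges the achievable region, and the distance from the integer point $\vec{R}(0)$ to the $r$-round region is $\Theta(1/r)$.
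\end{abstract}

\section{Introduction}
In a multi-way network every user is both a transmitter and a receiver, so it can adapt what it sends to what it has heard. The value of such adaptation has been in question since Shannon introduced the two-way channel \cite{Shannon}. Dueck showed that it can enlarge the capacity region \cite{Dueck}. In the linear deterministic model of \cite{ADT}, however, it is often useless. This is so for the two-way relay channel \cite{AST} and for several other two-way networks \cite{CD}. It is also useless for finite field multi-way relaying with full data exchange \cite{OJK}.

In the Y-channel, users exchange private messages through one relay. Chaaban and Sezgin found the capacity region of its linear shift deterministic version with three users \cite{CS}. Their result has a strong form. Every integer rate tuple in the region is achieved in one time slot, every corner point is achieved by a finite symbol extension, and the encoders are linear and do not adapt. The four-user region was obtained in \cite{Zewail}. Adaptation is not needed for the sum degrees of freedom of the three-user MIMO Y-channel either \cite{COS}. With more users, the downlink becomes an index coding problem for which cyclic coding can be suboptimal \cite{NTZ}.

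Limits that no finite scheme attains are known in other settings. The capacity of a wired network need not be attained at any block length \cite{DFZ06}. In interactive function computation, infinitely many messages can be useful \cite{MI}, and the $r$-round information cost of the AND function exceeds its limit by $\Theta(1/r^2)$ \cite{BGPW}. The first result restricts the block length, and the others concern the computation of a prescribed function. Here the block length is unrestricted and the users only want independent messages.

We show that the strong form of \cite{CS} fails for many users, and that no bounded amount of interaction restores it. Let $\C_r$ be the region achievable in $r$ rounds of predetermined lengths, and let $\C$ be the capacity region. For the binary channel with two users of gain 23 and fourteen users of gain 22, we prove that
\begin{equation}\label{chain}
\C_1\subsetneq\C_2\subsetneq\C_3\subsetneq\cdots,\qquad \bigcup_{r\ge1}\C_r\subsetneq\C .
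\end{equation}
We determine each $\C_r$ exactly along one line segment. An integer end point of this segment lies in $\C$, at distance $\Theta(1/r)$ from $\C_r$. We are not aware of an earlier hierarchy of this kind for a multi-way relay channel.

The reason is carry propagation. Our traffic pattern forces the relay to learn something that behaves like a difference of integers, while the channel adds bits modulo 2. In $r$ rounds the users can supply the carries of $r$-bit words, and the converse shows that no code does better on the segment. Computation over a mismatched channel was studied for its own sake in \cite{KND}. Our pattern is built on the non-Fano configuration, which Dougherty, Freiling and Zeger brought into network coding \cite{DFZ05,DFZ06}, closed into cycles as in Riis's guessing games \cite{Riis}. The converse uses the copying technique of Zhang and Yeung \cite{ZY}. Its last step was suggested by the fact that an integer-vector distribution with small entropic doubling has little entropy modulo 2 \cite{GMT}. The proofs below rely only on basic properties of entropy.

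Section \ref{Model} describes the model and the example. Section \ref{UB} proves the converse. Section \ref{Ach} gives the transmit strategy and the main theorem, and Section \ref{Sum} summarizes. Rate tuples and channel signals are set in bold face, $\|\cdot\|$ is the maximum norm, and $\dist$ is the corresponding distance. Logarithms have base 2, and $(t)^+=\max\{t,0\}$.

\section{System Model}\label{Model}
There are $K$ full-duplex users, one full-duplex relay, and no direct links. For $j\ne k$, user $j$ has a message for user $k$, uniform on a finite set $\mathcal{M}_{jk}$. All messages are independent. In a code of length $n$, this message has rate $R_{jk}=\frac1n\log|\mathcal{M}_{jk}|$.

At time $i$, each user sends a function of its own messages and of what it received before time $i$. The relay sends a function of what it received before time $i$. After time $n$, each user decodes the messages addressed to it from its received signals and its own messages. The probability that some user errs is $P_e$. None of these functions needs to be linear.

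\begin{definition}
A code has $r$ \emph{rounds} if there are fixed times $0=t_0\le t_1\le\dots\le t_r=n$ such that, for $t_{\rho-1}<i\le t_\rho$, each user's input at time $i$ depends only on its messages and on what it received up to time $t_{\rho-1}$. The relay is not restricted.

The region $\C_r$ consists of the limits of the rate tuples of $r$-round codes with $n\to\infty$ and $P_e\to0$. The capacity region $\C$ is defined in the same way using all codes.
\end{definition}

These regions are closed and nested. The region $\C_1$ is that of non-adaptive users.

\subsection{The linear shift deterministic Y-channel}
In a DYC$(n_1,\dots,n_K)$ with $n_1\ge\dots\ge n_K$, the relay has $n_1$ binary levels in each direction, which we number as in \cite{CS}. In the uplink, user $j$ contributes a vector $\vec{x}_{ji}\in\mathbb{F}_2^{n_1}$ supported on levels $1,\dots,n_j$, and the relay receives
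\[
\vec{x}_{1i}\oplus\dots\oplus\vec{x}_{Ki}.
\]
In the downlink, the relay sends a vector in $\mathbb{F}_2^{n_1}$, and user $j$ receives its levels $1,\dots,n_j$.

Strategies are most easily described without the relay's delay. In a \emph{$Q$-slot code}, each of $Q$ slots consists of one uplink use followed by one downlink use. Every node may use all that it has received so far, and decoding is error-free. Rates are counted in bits per slot. The symbol extensions of \cite{CS} are codes of this type.

The rate tuple of a $Q$-slot code belongs to $\C_Q$. To see this, run $B$ independent copies. Let round $\rho$ consist of the $\rho$th slots of all copies, with one extra channel use for the relay's delay. The rates shrink by the factor $B/(B+1)$, which tends to 1.

\subsection{A channel with sixteen users}
From now on $K=16$. Users 1 and 2 have gain 23 and are called \emph{strong}. The other fourteen have gain 22 and are called \emph{weak}. They are named
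\begin{align*}
&S_v,\quad v\in\{x_0,x_1,x_2,x_3,y_1,y_2,y_3\},\\
&D_v,\quad v\in\{x_0,x_1,x_2,x_3,y_2,y_3,z\}.
\end{align*}
For $0\le\epsilon\le1$, Table \ref{traffic} defines the tuple $\vec{R}(\epsilon)$. The user $S_v$ sends only the message $v$. The table has nine named messages of rate 1, fourteen \emph{return messages} of rate 1, and the messages $a$ and $e$. The sum rate is 26 for every $\epsilon$.

\begin{table}[t]
\centering
\caption{The tuple $\vec{R}(\epsilon)$. All other rates are zero.}
\label{traffic}
\begin{tabular}{llll}
\toprule
Message & From & To & Rate\\
\midrule
$v\in\{x_0,\dots,x_3,y_2,y_3\}$ & $S_v$ & $D_v$ & 1 each\\
$y_1$ & $S_{y_1}$ & user 2 & 1\\
$z$ & user 2 & $D_z$ & 1\\
$w$ & $D_z$ & user 1 & 1\\
\midrule
return & $D_{x_0}$ & $S_{y_1},S_{y_2},S_{y_3}$ & 1 each\\
return, $i=1,2,3$ & $D_{x_i}$ & $S_{x_0},S_{y_i}$ & 1 each\\
return & $D_{y_2}$ & $S_{x_1},S_{x_3}$ & 1 each\\
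return & $D_{y_3}$ & $S_{x_1},S_{x_2}$ & 1 each\\
return & $D_z$ & $S_{x_2}$ & 1\\
\midrule
$a$ & user 1 & $S_{x_3}$ & $3-\epsilon$\\
$e$ & $D_{x_0}$ & $S_{x_2}$ & $\epsilon$\\
\bottomrule
\end{tabular}
\end{table}

\section{Upper bounds}\label{UB}
We will show that the relay must collect one unit of information beyond what the weak users hear, and that it can collect at most $\epsilon$ of it in each round.

Fix $\epsilon$, $r$, and an $r$-round code of length $n$ with rate tuple $\vec{R}$. Put
\[
\delta=\|\vec{R}-\vec{R}(\epsilon)\|+P_e+1/n,
\]
and assume that $\delta\le1$. Let $M$ be the tuple of all messages. Let $s_\rho$ be the bit string received by the relay in round $\rho$, and put $s^\rho=(s_1,\dots,s_\rho)$ and $s=s^r$. All weak users receive the same sequence, which we call $\Omega$. Thus $\Omega$ is a function of $s$, and $s$ is a function of $M$. Define
\[
h(U)=\tfrac1nH(U\mid\Omega),\qquad \iota(U;V)=\tfrac1nI(U;V\mid\Omega),
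\]
and their conditional versions likewise.

We write $\alpha\lesssim\beta$ if $\alpha\le\beta+C\delta$ for an absolute constant $C$. In particular, $C$ does not depend on the code, on $\epsilon$, on $r$, or on the round under discussion. We write $\alpha\approx\beta$ if this holds in both directions. We say that $V$ \emph{determines} $U$, written $U\from V$, if $h(U\mid V)\approx0$. This relation is transitive. Until the proof of Theorem \ref{outer}, approximate relations are combined only an absolutely bounded number of times.

We will use the following \emph{exchange rule}:
\begin{equation}\label{exch}
\begin{gathered}
h(U)\lesssim1,\quad V\from(U,W),\quad h(V\mid W)\gtrsim1\\
\Longrightarrow\quad U\from(V,W).
\end{gathered}
\end{equation}
It follows from the identity
\[
h(U\mid V,W)=h(U\mid W)+h(V\mid U,W)-h(V\mid W).
\]

\subsection{Relations among the messages}
Each message of nominal rate 1 has $h\lesssim1$, and $h(e)\lesssim\epsilon$. The messages not listed in Table \ref{traffic} have total entropy $\approx0$. Since $\Omega$ has $22n$ bits and $s$ has $23n$ bits,
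\begin{equation}\label{count}
h(M)\gtrsim4,\qquad h(M\mid s)\gtrsim3 .
\end{equation}

By Fano's inequality, the messages sent by a weak user determine those addressed to it. Thus $v$ determines every message addressed to $S_v$. In particular, $a\from x_3$ and $e\from x_2$. Applying Fano's inequality at the users $D_v$ now gives
\begin{equation}\label{weak}
\begin{gathered}
x_0\from(y_1,y_2,y_3,e),\qquad z\from(x_2,w),\\
x_i\from(x_0,y_i)\quad(i=1,2,3),\\
y_2\from(x_1,x_3),\qquad y_3\from(x_1,x_2).
\end{gathered}
\end{equation}
The strong users receive a function of $s$, so
\begin{equation}\label{strong}
w\from(x_3,s),\qquad y_1\from(z,s).
\end{equation}

Let $X=(x_0,x_1,x_2,x_3,y_1,y_2,y_3)$. We call three components of $X$ a \emph{basis} if they determine $X$. Once $h(X)\approx3$ is known, each member of a basis has entropy $\approx1$ given the other two. Disjoint parts of a basis then have mutual information $\approx0$.

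\begin{lemma}\label{config}
The following hold whenever $\{i,j,k\}=\{1,2,3\}$.
\begin{itemize}
\item[(a)] $h(X)\approx3$ and $h(y_1,y_2,y_3)\gtrsim3-\epsilon$.
\item[(b)] Any three of $x_0,\dots,x_3$ form a basis, and so does $(x_0,x_j,y_i)$.
\item[(c)] $y_i\from(x_j,x_k)$, $y_i\from(x_0,x_i)$, $x_i\from(x_0,y_i)$, and $x_k\from(x_j,y_i)$.
\item[(d)] $\iota(X;w)\approx0$ and $\iota(X;z)\approx0$. Moreover, $s\from(x_3,w)$, $s\from(y_1,z)$, and $w\from(x_2,z)$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{weak}, the triple $(x_0,x_2,y_1)$ determines $x_1$, $y_3$, $x_3$ and $y_2$ in turn. So $h(X)\lesssim3$. Also $M\from(X,w)$, so \eqref{count} gives
\[
h(M)\approx4,\qquad h(X)\approx3,\qquad h(w\mid X)\approx1 .
\]
Hence $\iota(X;w)\approx0$. Since $X\from(y_1,y_2,y_3,e)$, part (a) follows.

By \eqref{strong}, $M\from(X,s)$. Therefore $h(X\mid s)\approx h(M\mid s)\gtrsim3$, and
\begin{equation}\label{sind}
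\iota(X;s)\approx0,\qquad h(s)=h(M)-h(M\mid s)\approx1 .
\end{equation}
The triple $(x_2,x_3,s)$ determines $w$, $z$ and $y_1$ in turn. Consequently
\[
h(y_1\mid x_2,x_3)\le h(y_1\mid x_2,x_3,s)+\iota(X;s)\approx0 .
\]
We now have $y_i\from(x_j,x_k)$ for all three values of $i$.

The triple $(x_1,x_2,x_3)$ determines $y_1,y_2,y_3$ and $e$, hence $x_0$. So it is a basis. The triple $(x_0,x_j,x_k)$ determines $y_i$ and then $x_i$, so it is a basis. The triple $(x_0,x_j,y_i)$ determines $x_i$, so it is a basis too. This proves (b).

The two remaining claims of (c) follow from (b) and \eqref{exch}, with $(U,V,W)=(y_i,x_i,x_0)$ and $(x_k,y_i,x_j)$.

For (d), rule \eqref{exch} with $(U,V,W)=(s,w,x_3)$ gives $s\from(x_3,w)$. Next,
\[
h(y_1\mid z)\gtrsim h(y_1\mid x_2,w)\approx h(y_1\mid x_2)\approx1 ,
\]
so \eqref{exch} with $(s,y_1,z)$ gives $s\from(y_1,z)$. Hence $M\from(X,z)$. This implies $h(z\mid X)\gtrsim1$, and so $\iota(X;z)\approx0$. Finally, \eqref{exch} with $(w,z,x_2)$ gives $w\from(x_2,z)$.
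\end{proof}

\subsection{Two decompositions of the relay's signal}
Divide the users into two groups. The second group consists of user 2 and $D_z$, and the first contains everyone else. Let $M'$ and $M''$ be the messages sent by the first and second group. Then
\begin{equation}\label{split}
M'\from X\from(x_1,x_2,x_3),\qquad M''\from(x_2,w).
\end{equation}
Everything received before round $\rho$ is a function of $s^{\rho-1}$. So the contributions of the two groups to the uplink in round $\rho$ are $F_\rho(M',s^{\rho-1})$ and $G_\rho(M'',s^{\rho-1})$, for fixed functions $F_\rho$ and $G_\rho$.

Call a pair of random variables $(A,B)$ \emph{consistent} if, with probability one,
\begin{equation}\label{cons}
s_\rho=F_\rho(A,s^{\rho-1})\oplus G_\rho(B,s^{\rho-1}),\quad 1\le\rho\le r .
\end{equation}
The pair $(M',M'')$ is consistent. To obtain other consistent pairs, we will extend the probability space and append variables to $\Omega$. The symbols $h$, $\iota$ and $\from$ always refer to the current $\Omega$. Appending a variable preserves every relation $U\from V$.

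\begin{lemma}\label{copy}
Let $(A,B)$ be consistent, and suppose that
\[
A\from(U,W),\quad B\from(V,W),\quad \iota(W;U,V,s)\approx0 .
\]
After extending the probability space and enlarging $\Omega$, there is a consistent pair $(\tilde A,\tilde B)$ with $\tilde A\from U$ and $\tilde B\from V$. The value of $h$ on any tuple of previously defined variables changes by $\approx0$.
\end{lemma}

\begin{proof}
Put $L=(U,V,s)$. Draw $(\tilde A,\tilde B,\tilde W)$ from the conditional law of $(A,B,W)$ given $(L,\Omega)$, conditionally independently of all previous variables. Then $(\tilde A,\tilde B,\tilde W,L,\Omega)$ has the same law as $(A,B,W,L,\Omega)$. Since $L$ contains $s$, the pair $(\tilde A,\tilde B)$ is consistent.

Append $\tilde W$ to $\Omega$. The new values of $h(\tilde A\mid U)$ and $h(\tilde B\mid V)$ equal the old values of $h(A\mid U,W)$ and $h(B\mid V,W)$. For any tuple $T$ of previous variables, $h(T)$ decreases by
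\[
\iota(T;\tilde W)\le\iota(L;\tilde W)=\iota(L;W)\approx0,
\]
where $\iota$ refers to the old $\Omega$.
\end{proof}

\begin{lemma}\label{two}
One can extend the probability space and enlarge $\Omega$ so that Lemma \ref{config}(a)--(c) still hold, $s\from y_1$, $y_1\from s$, and there are consistent pairs $(P_3,P_2)$ and $(P_1,P_0)$ with $P_j\from x_j$ for $j=0,1,2,3$.
\end{lemma}

\begin{proof}
First apply Lemma \ref{copy} to $(M',M'')$ with $U=x_3$, $V=w$ and $W=(x_1,x_2)$. Its hypotheses hold by \eqref{split} and by Lemma \ref{config}(b) and (d), which give
\[
\iota(x_1,x_2;x_3,w,s)\approx\iota(x_1,x_2;x_3,w)\approx0 .
\]
We obtain a consistent pair $(P_3,P_2)$ with $P_3\from x_3$ and $P_2\from w$. All of Lemma \ref{config} remains true.

Next append $z$ to $\Omega$. Since $\iota(X;z)\approx0$, parts (a)--(c) remain true. By (d) and \eqref{strong}, we now have $s\from y_1$, $y_1\from s$ and $P_2\from w\from x_2$.

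Finally apply Lemma \ref{copy} to $(P_3,P_2)$ with $U=x_1$, $V=x_0$ and $W=y_2$. By (c), we have $P_3\from x_3\from(x_1,y_2)$ and $P_2\from x_2\from(x_0,y_2)$. Also $s\from y_1\from(x_0,x_1)$, so (b) gives
\[
\iota(y_2;x_1,x_0,s)\approx\iota(y_2;x_0,x_1)\approx0 .
\]
The resulting pair is $(P_1,P_0)$.
\end{proof}

\subsection{The information collected in one round}
We keep the setting of Lemma \ref{two}.

\begin{lemma}\label{round}
For every $\rho$, we have $h(s^\rho)-h(s^{\rho-1})\lesssim\epsilon$.
\end{lemma}

\begin{proof}
Put $u_{j,t}=F_t(P_j,s^{t-1})$ for $j=1,3$, and $u_{j,t}=G_t(P_j,s^{t-1})$ for $j=0,2$. Write $u_j^t=(u_{j,1},\dots,u_{j,t})$. By consistency,
\begin{equation}\label{four}
u_{0,t}\oplus u_{1,t}=s_t=u_{2,t}\oplus u_{3,t}
\end{equation}
holds exactly for all $t$. Let
\[
\sigma=s^{\rho-1},\quad \tau=h(\sigma),\quad \Pi=(\sigma,u_0^{\rho-1},u_2^{\rho-1}).
\]
The whole prefix $u_j^\rho$ is a function of $(P_j,\sigma)$. Hence $u_j^\rho\from(x_j,\sigma)$, with a constant independent of $\rho$.

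\emph{Step 1: $h(\Pi)\gtrsim3\tau$.}
We have $\iota(y_1;x_j)\approx0$ for every $j$. For $j\ne1$, this is because $y_1$ and $x_j$ lie in a common basis. For $j=1$, use $y_1\from(x_2,x_3)$ and the basis $(x_1,x_2,x_3)$. Since $s\from y_1$ and $P_j\from x_j$, it follows that $\iota(\sigma;P_j)\approx0$.

By \eqref{four}, both $u_{1,t}$ and $u_0^{t-1}$ are functions of $(P_1,s^{t-1})$. Also $u_{0,t}$ is a function of $(P_0,s^{t-1})$. The following chain therefore has no error terms:
\begin{align*}
h(\sigma\mid P_1)&=\sum_{t<\rho}h(u_{0,t}\mid s^{t-1},P_1)\\
&\le\sum_{t<\rho}h(u_{0,t}\mid s^{t-1},u_0^{t-1})\\
&=\sum_{t<\rho}\iota(P_0;u_{0,t}\mid s^{t-1},u_0^{t-1})\\
&\le\iota(P_0;\sigma,u_0^{\rho-1})\\
&\le\iota(P_0;\sigma)+h(u_0^{\rho-1}\mid\sigma).
\end{align*}
The left side is $\approx\tau$, so $h(u_0^{\rho-1}\mid\sigma)\gtrsim\tau$. The same argument for $(P_3,P_2)$ gives $h(u_2^{\rho-1}\mid\sigma)\gtrsim\tau$. Moreover,
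\begin{align*}
\iota(u_0^{\rho-1};u_2^{\rho-1}\mid\sigma)&\le\iota(P_0;P_2,s)\\
&\lesssim\iota(x_0;x_2,y_1)\approx0 .
\end{align*}
Together with $h(\sigma)=\tau$, these bounds prove the claim.

\emph{Step 2: two common variables.}
Using \eqref{four}, define
\begin{align*}
g_2&=u_{0,\rho}\oplus u_{2,\rho}=u_{1,\rho}\oplus u_{3,\rho},\\
g_3&=u_{0,\rho}\oplus u_{3,\rho}=u_{1,\rho}\oplus u_{2,\rho},
\end{align*}
and put $E_i=(\Pi,y_i,g_i)$ for $i=2,3$. By \eqref{four} and Lemma \ref{config}(c), the variable $E_2$ is determined by $(x_0,x_2,\sigma)$ and also by $(x_1,x_3,\sigma)$. Submodularity of entropy gives
\begin{align*}
h(E_2)&\lesssim h(x_0,x_2,\sigma)+h(x_1,x_3,\sigma)-h(x_0,\dots,x_3)\\
&\lesssim2(2+\tau)-3=1+2\tau .
\end{align*}
Likewise, $E_3$ is determined by $(x_0,x_3,\sigma)$ and by $(x_1,x_2,\sigma)$, so $h(E_3)\lesssim1+2\tau$. Both contain $\Pi$, so Step 1 yields
\begin{equation}\label{up}
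h(E_2,E_3)\le h(E_2)+h(E_3)-h(\Pi)\lesssim2+\tau .
\end{equation}

\emph{Step 3: they reveal the next round.}
Because the channel adds modulo 2,
\[
g_2\oplus g_3=u_{2,\rho}\oplus u_{3,\rho}=s_\rho .
\]
Thus $(s^\rho,y_2,y_3)$ is a function of $(E_2,E_3)$. Using $s\from y_1$ and Lemma \ref{config}(a), we get
\begin{align*}
h(E_2,E_3)&\ge h(s^\rho)+h(y_2,y_3\mid s)\\
&\gtrsim h(s^\rho)+h(y_2,y_3\mid y_1)\\
&\gtrsim h(s^\rho)+2-\epsilon .
\end{align*}
Comparing this with \eqref{up} proves the lemma.
\end{proof}

Summing over the rounds gives the converse.

\begin{theorem}\label{outer}
There is an absolute constant $c>0$ such that, on the 16-user channel of Section \ref{Model}, for all $r\ge1$ and $0\le\epsilon\le1$,
\[
\dist(\vec{R}(\epsilon),\C_r)\ge c\,(1/r-\epsilon).
\]
\end{theorem}

\begin{proof}
In the setting of Lemma \ref{two}, $h(s)\gtrsim h(y_1)\approx1$. By Lemma \ref{round}, there are absolute constants $C,C'\ge1$ with
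\[
1-C'\delta\le h(s)\le r(\epsilon+C\delta).
\]
Hence $\delta\ge c\,(1/r-\epsilon)$ with $c=1/(C+C')$. This inequality is trivial if $\delta>1$, so it holds for every $r$-round code. Let $n\to\infty$ and $P_e\to0$ along codes whose rate tuples converge to any given point of $\C_r$.
\end{proof}

\section{Achievability}\label{Ach}
We construct an $r$-slot code for $\vec{R}(1/r)$. Each message of rate 1 is an $r$-bit \emph{word}, viewed as an element of $\mathbb{Z}_{2^r}$. The message $e$ is one bit. The message $a$ consists of a word $a'$ and $2r-1$ further bits. In this section, $+$ and $-$ on words are taken modulo $2^r$.

The relay forwards what it receives, with levels 21 and 23 interchanged. So uplink level 21 is heard only by the strong users, and every other uplink level is heard by everyone.

\subsection{Communication with carries}
Suppose that one user has a word $m$, and that the destination of $m$ knows a word $\varphi$. Suppose also that both can write on an uplink level which the destination hears. Then they can make the $r$ bits of $m-\varphi$ appear on this level in $r$ slots, as follows.

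Put $\psi=-\varphi$, and number bits from the least significant one. Bit $\rho$ of $m+\psi$ is $m_\rho\oplus\psi_\rho\oplus\gamma_\rho$, where the carry $\gamma_\rho$ depends only on the first $\rho-1$ bits of $m$ and $\psi$. Before slot $\rho$, the destination has heard $m+\psi$ modulo $2^{\rho-1}$. So it knows $m$ modulo $2^{\rho-1}$, and hence $\gamma_\rho$. In slot $\rho$, the sender transmits $m_\rho$ and the destination transmits $\psi_\rho\oplus\gamma_\rho$.

For $r=1$, this is the XOR used in the bi-directional and cyclic strategies of \cite{AST,CS}.

\subsection{Assignment of levels}
Levels 1 to 21 use the strategy above.

\emph{Levels 1 to 15.} Fifteen words are addressed to users $S_v$, namely the fourteen return words and $a'$. For each such word $m$, one level carries $m-v$.

\emph{Levels 16 to 20.} These serve the words $x_1,x_3,y_2,y_3,z$. In each case, let $\hat v$ denote the return word that the destination of that word has for $S_v$. The five levels carry
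\begin{gather*}
x_1-(\hat x_0-\hat y_1),\qquad x_3-(\hat x_0-\hat y_3),\\
y_2-(\hat x_1+\hat x_3),\qquad y_3-(\hat x_1+\hat x_2),\qquad z-(\hat x_2+w).
\end{gather*}
Each expression in parentheses involves only the destination's own words.

\emph{Level 21.} This carries $w-a'$. The destination of $w$ is user 1, who owns $a'$ and hears this level.

\emph{Levels 22 and 23.} In the first slot, $D_{x_0}$ sends $e$ on level 22, and $S_{x_2}$ sends the most significant bit of $x_2$ on the same level. User 1 sends its $2r-1$ further bits uncoded, in the other $r-1$ slots of level 22 and the $r$ slots of level 23.

No weak user writes on level 23, so the assignment is valid.

\subsection{Decoding}
From levels 1 to 15, each $S_v$ recovers the words addressed to it, and each sender of such a word learns $v$. From levels 22 and 23, $S_{x_3}$ obtains the rest of $a$, $S_{x_2}$ obtains $e$, and $D_{x_0}$ obtains the most significant bit of $x_2$.

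Every user can combine levels 1 to 20 to remove the hats. This gives
\begin{align*}
\lambda_1&=x_1-x_0+y_1,&\lambda_3&=x_3-x_0+y_3,\\
\mu_2&=y_2-x_1-x_3,&\mu_3&=y_3-x_1-x_2,\\
\nu&=z-x_2-w.
\end{align*}
The users $D_{x_1},D_{x_3},D_{y_2},D_{y_3},D_z$ and user 1 decode directly from their own levels. Three words remain, which have no level of their own.

The user $D_{x_2}$ knows $x_0$ and $y_2$. It finds $x_2$ from
\[
\lambda_2:=\lambda_3+\mu_2-\mu_3=x_2-x_0+y_2 .
\]

User 2 hears level 21, so it knows $w-x_3=(w-a')+(a'-x_3)$. It owns $z$, and finds $y_1$ from
\[
y_1-z=\lambda_1-\lambda_3+\mu_3-\nu-(w-x_3).
\]

The user $D_{x_0}$ knows $y_1,y_2,y_3$, and computes
\[
2x_0=y_1+y_2+y_3-\lambda_1-\lambda_2-\mu_3 .
\]
This gives $x_0$ modulo $2^{r-1}$. It also knows $x_0-x_2=y_2-\lambda_2$, and so it knows $x_2$ modulo $2^{r-1}$. With the most significant bit of $x_2$, it obtains $x_2$ and then $x_0$. All messages are now decoded.

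\begin{theorem}\label{inner}
On the 16-user channel, $\vec{R}(\epsilon)\in\C_r$ whenever $1/r\le\epsilon\le1$.
\end{theorem}

\begin{proof}
The $r$-slot code above has rate tuple $\vec{R}(1/r)$. For larger $\epsilon$, run $B$ copies as in Section \ref{Model}. Of the $B(r-1)$ uses of level 22 that carry bits of $a$, give $\lfloor B(r\epsilon-1)\rfloor$ to $D_{x_0}$ for uncoded bits of $e$. The rates tend to $\vec{R}(\epsilon)$ as $B\to\infty$.
\end{proof}

Combining the two bounds gives the main result.

\begin{theorem}\label{main}
Consider the binary DYC with two users of gain 23 and fourteen users of gain 22. For all $r\ge1$ and $0\le\epsilon\le1$, we have $\vec{R}(\epsilon)\in\C$ and
\[
c\,(1/r-\epsilon)^+\le\dist(\vec{R}(\epsilon),\C_r)\le(1/r-\epsilon)^+ ,
\]
where $c>0$ is an absolute constant. In particular, $\vec{R}(\epsilon)\in\C_r$ if and only if $\epsilon\ge1/r$, and \eqref{chain} holds.
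\end{theorem}

\begin{proof}
We have $\|\vec{R}(\epsilon)-\vec{R}(\epsilon')\|=|\epsilon-\epsilon'|$, so the bounds follow from Theorems \ref{outer} and \ref{inner}. Since $\C$ is closed, the upper bound gives $\vec{R}(\epsilon)\in\C$. The tuple $\vec{R}(1/(r+1))$ lies in $\C_{r+1}\setminus\C_r$, and $\vec{R}(0)$ lies in no $\C_r$.
\end{proof}

The theorem also limits the two tools that suffice for three users, symbol extension and linear coding.

\begin{corollary}
On the same channel, the following hold.
\begin{itemize}
\item[(i)] For no $Q$ does a $Q$-slot code achieve the integer tuple $\vec{R}(0)\in\C$. For every $Q$, a $Q$-slot code delivers all but one of the $26Q$ required bits.
\item[(ii)] Codes with $\mathbb{F}_2$-linear user encoders achieve $\vec{R}(\epsilon)$ only for $\epsilon=1$, however many rounds they use.
\end{itemize}
\end{corollary}

\begin{proof}
A $Q$-slot code for $\vec{R}(0)$ would put $\vec{R}(0)$ in $\C_Q$. On the other hand, our code with $r=Q$ and $e=0$ delivers $3Q-1$ bits of $a$ and all other messages in full. This proves (i).

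A linear encoder sends the sum of a function of its messages and a function of its received signals. The relay knows what every user has received. So the users can omit the second term, and the relay can add it to its own received signal. This gives a one-round code with the same rates and error probability, and (ii) follows.
\end{proof}

\section{Summary}\label{Sum}
We constructed a binary reciprocal deterministic Y-channel with 16 users on which every additional round of interaction enlarges the achievable region. Along one segment, the least number of rounds for $\vec{R}(\epsilon)$ is exactly $\lceil1/\epsilon\rceil$ when $\epsilon>0$. The integer end point $\vec{R}(0)$ is approached at rate $\Theta(1/r)$ and is not attained with any fixed number of rounds. The converse bounds the information that the relay collects in one round beyond what the weak users hear. The matching strategy propagates one carry per round, with a relay that only permutes levels. We have not determined the best constant $c$, the least number of users for which such a hierarchy exists, or whether one exists when all gains are equal.

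\begin{thebibliography}{18}
\bibitem{Shannon} C. E. Shannon, ``Two-way communication channels,'' in \emph{Proc. 4th Berkeley Symp. Math. Statist. Probab.}, vol. 1, 1961.
\bibitem{Dueck} G. Dueck, ``The capacity region of the two-way channel can exceed the inner bound,'' \emph{Inform. Control}, vol. 40, 1979.
\bibitem{ADT} A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{AST} A. S. Avestimehr, A. Sezgin, and D. N. C. Tse, ``Approximate capacity of the two-way relay channel: A deterministic approach,'' arXiv:0808.3145, 2008.
\bibitem{CD} Z. Cheng and N. Devroye, ``Two-way networks: When adaptation is useless,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{OJK} L. Ong, S. J. Johnson, and C. M. Kellett, ``The capacity region of multiway relay channels over finite fields with full data exchange,'' arXiv:1106.1969, 2011.
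\bibitem{CS} A. Chaaban and A. Sezgin, ``The capacity region of the linear shift deterministic Y-channel,'' in \emph{Proc. IEEE ISIT}, 2011, arXiv:1106.3402.
\bibitem{Zewail} A. A. Zewail, M. Nafie, Y. Mohasseb, and H. El Gamal, ``The deterministic multicast capacity of 4-node relay networks,'' in \emph{Proc. IEEE ISIT}, 2013, arXiv:1304.4464.
\bibitem{COS} A. Chaaban, K. Ochs, and A. Sezgin, ``The degrees of freedom of the MIMO Y-channel,'' arXiv:1305.3054, 2013.
\bibitem{NTZ} M. J. Neely, A. S. Tehrani, and Z. Zhang, ``Dynamic index coding for wireless broadcast networks,'' arXiv:1108.1977, 2011.
\bibitem{DFZ06} R. Dougherty, C. Freiling, and K. Zeger, ``Unachievability of network coding capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{MI} N. Ma and P. Ishwar, ``Some results on distributed source coding for interactive function computation,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
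\bibitem{BGPW} M. Braverman, A. Garg, D. Pankratov, and O. Weinstein, ``From information to exact communication,'' in \emph{Proc. ACM STOC}, 2013.
\bibitem{KND} N. Karamchandani, U. Niesen, and S. Diggavi, ``Computation over mismatched channels,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 31, 2013.
\bibitem{DFZ05} R. Dougherty, C. Freiling, and K. Zeger, ``Insufficiency of linear coding in network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{Riis} S. Riis, ``Information flows, graphs and their guessing numbers,'' \emph{Electron. J. Combin.}, vol. 14, 2007.
\bibitem{ZY} Z. Zhang and R. W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, 1998.
\bibitem{GMT} B. Green, F. Manners, and T. Tao, ``Sumsets and entropy revisited,'' arXiv:2306.13403, 2023.
\end{thebibliography}

\end{document}
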